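# Strangeness-Free Forms of Second Order Singular Difference Equations by a Minimal Choice of Rows

Claude

*Autonomous unpublished manuscript*

**Abstract.** This note gives a short proof of the theorem of Linh and Ha that a linear second order singular difference equation on a half-line is equivalent to a strangeness-free one. We add later equations to each scalar equation so that it ends as early as possible, and we show that the resulting system is already strangeness-free. No iteration or rank assumption is needed if the block sizes and the number of shifts may vary with time. Under the constant rank assumptions of Linh and Ha, the sizes are constant and $2\mu$ shifts suffice, where $\mu$ is the strangeness-index. The same choice, with the inputs inserted into the order of the variables, yields the strangeness-free form of descriptor systems.

## 1. Introduction

We consider the discrete-time descriptor system

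$$A_nx(n+2)+B_nx(n+1)+C_nx(n)+D_nu(n)=f(n),\qquad n\ge n_0, \tag{1}$$

and the singular difference equation (SiDE)

$$A_nx(n+2)+B_nx(n+1)+C_nx(n)=f(n),\qquad n\ge n_0. \tag{2}$$

The coefficients $A_n,B_n,C_n\in\mathbb R^{m,d}$ and $D_n\in\mathbb R^{m,p}$ are arbitrary unless stated otherwise.

Later equations of such a system may constrain earlier states. A *strangeness-free form* displays all these constraints, so that the system can be solved forward in time. Such forms were constructed by Brüll [2] for first order SiDEs and by Mehrmann and Shi [7] for high order differential-algebraic equations. Linh and Ha obtained them for (2) in their main theorem [6, Theorem 3.8], and then for (1) in [6, Theorem 4.7]. They alternate row compressions with the removal of hidden redundancies, and assume constant ranks at every stage. A similar iteration is used for the row reduction of Ore polynomial matrices, see [1].

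We replace the iteration by one minimal choice for each scalar equation. Both the rank condition and the equivalence of the systems follow from minimality. The algorithm of [6] is consulted only for the assertions that refer to it, namely its termination, the values of the block sizes and the bound $2\mu$.

The principle behind this choice is known. It underlies Forney's minimal bases [3] and the minimal-span generator matrices of coding theory [5]. The closest statement that we know is [4, Theorem 3], on shortest bases of time-varying systems. Lemma 2.2 is a variant of it, and the exchange argument in part i) is the one used there. Related normal forms for infinite matrices are Muller's reduced unitriangular recurrences [8] and the echelon forms of Toeplitz and Fulkerson, see [9]. Our contribution is to apply the principle to the equations (1) and (2), with $f$ and $u$ treated as suitably ordered variables. None of the cited results is used in the proofs.

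Section 2 contains the lemma on minimal rows. Section 3 treats the SiDE (2), and Section 4 the descriptor system (1).

## 2. Preliminaries

We begin with two features of adding later equations to earlier ones.

**Example 2.1.** Consider the scalar equation $x(n)-a_nx(n+2)=f(n)$, $n\ge0$, where $a_n=0$ if $n$ is a square and $a_n=1$ otherwise. Let $s$ be the first square among $n,n+2,n+4,\dots$. Summing the equations at times $n,n+2,\dots,s$ gives

$$x(n)=f(n)+f(n+2)+\dots+f(s).$$

Thus each constraint needs finitely many shifts, but their number can be unbounded when ranks vary.

Adding later equations can also lose information. For instance, it turns $x(n)=0$, $n\ge 0$, into the weaker system $x(n)-x(n+1)=0$, $n\ge 0$. The lemma below shows that a minimal choice never does this.

Suppose that a set of variables is divided into finite vectors, called *groups*, and that the groups are well-ordered by $\prec$. A *linear form* is a finite real linear combination of the variables. For a linear form $w\ne0$, let $\operatorname{top}(w)$ be the greatest group occurring in $w$. The row vector multiplying this group is the *leading coefficient* $\operatorname{lc}(w)$.

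**Lemma 2.2.** *Let $e_1,e_2,\dots$ be linearly independent linear forms such that each group occurs in only finitely many of them. Put $E_i=\operatorname{span}\{e_j:j\ge i\}$. For each $i$, choose*

$$\hat e_i\in e_i+E_{i+1}\quad\text{with the least possible top.}$$

*Then the following hold.*

*i) The $\hat e_i$ with a given top have linearly independent leading coefficients.*

*ii) $E_i=\operatorname{span}\{\hat e_j:j\ge i\}$ for every $i$.*

*Proof.* The choice is possible because $0\notin e_i+E_{i+1}$ and $\prec$ is a well-order. Every element of $E_j\setminus E_{j+1}$ has a nonzero multiple in $e_j+E_{j+1}$, so

$$\operatorname{top}(\hat e_j)\preceq\operatorname{top}(w)\quad\text{for all } w\in E_j\setminus E_{j+1}. \tag{3}$$

i) Suppose that the leading coefficients cancel in a nontrivial combination $w=\sum c_k\hat e_k$ of forms with the same top. Let $j$ be the least index with $c_j\neq0$. Then $w\in E_j\setminus E_{j+1}$ and $\operatorname{top}(w)\prec\operatorname{top}(\hat e_j)$, contrary to (3).

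ii) Let $F=\operatorname{span}\{\hat e_j:j\ge i\}\subseteq E_i$. Suppose that $F\neq E_i$, and let $b$ be the least top of an element of $E_i\setminus F$. Since $b$ does not occur in $E_j$ for large $j$, there is a largest $j\ge i$ such that $E_j\setminus F$ contains some $w$ with top $b$. In particular, $w\notin E_{j+1}$. Choose $c$ with $w'=w-c\hat e_j\in E_{j+1}$. Then $w'\notin F$, and $\operatorname{top}(w')\preceq b$ by (3). This contradicts the minimality of $b$ or the maximality of $j$. ∎

We call the $\hat e_i$ *minimal rows*.

## 3. Strangeness-free form of second order SiDEs

We regard the components of all $x(k)$ and $f(k)$ as independent variables, and well-order these groups by

$$f(n_0)\prec f(n_0+1)\prec\cdots\prec x(n_0)\prec x(n_0+1)\prec\cdots. \tag{4}$$

Thus every $f(k)$ precedes every state. A scalar equation, or *row*, is identified with the linear form "left side minus right side". Let $W_n$ be the span of the rows of (2) at times $n,n+1,\dots$.

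**Definition 3.1.** Consider a system

$$\begin{bmatrix}\hat A_{n,1}&\hat B_{n,1}&\hat C_{n,1}\\0&\hat B_{n,2}&\hat C_{n,2}\\0&0&\hat C_{n,3}\\0&0&0\end{bmatrix}
\begin{bmatrix}x(n+2)\\x(n+1)\\x(n)\end{bmatrix}
=\begin{bmatrix}\hat g_1(n)\\\hat g_2(n)\\\hat g_3(n)\\\hat g_4(n)\end{bmatrix},\qquad n\ge n_0, \tag{5}$$

whose block rows have sizes $r_{2,n},r_{1,n},r_{0,n},v_n$ with sum $m$, and whose right sides are linear forms in $f(n),f(n+1),\dots$. We call it a *strangeness-free form* of (2) if

- **(F1)** for every $k\ge n_0$, its rows with top $x(k)$ have linearly independent leading coefficients;
- **(F2)** for every $n\ge n_0$, its rows at times $n,n+1,\dots$ span $W_n$.

For $k=n+2$, condition (F1) is the condition required in [6]:

$$\begin{bmatrix}\hat A_{n,1}\\\hat B_{n+1,2}\\\hat C_{n+2,3}\end{bmatrix}\ \text{ has full row rank for all } n\ge n_0. \tag{6}$$

By (F2), every row of either system is a finite combination of rows of the other. Hence (2) and (5) have the same solutions for every $f$.

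**Theorem 3.2.** *Every SiDE (2) has a strangeness-free form. In particular, it has the same solution set as a system (5) satisfying (6), with block sizes that may depend on $n$.*

*Proof.* List the rows of (2) in order of time as $e_1,e_2,\dots$. They are linearly independent, since each contains its own component of $f$. Each group occurs in at most $3m$ of them, so Lemma 2.2 applies.

If $e_i$ belongs to time $n$, then $\hat e_i\in W_n$ and $\operatorname{top}(\hat e_i)\preceq\operatorname{top}(e_i)\preceq x(n+2)$. So the only states that can occur in $\hat e_i$ are $x(n)$, $x(n+1)$ and $x(n+2)$. Sort the $m$ minimal rows of time $n$ according to whether their top is $x(n+2)$, $x(n+1)$, $x(n)$ or some $f(k)$. This gives (5), and the two parts of Lemma 2.2 give (F1) and (F2). ∎

Existence is now proved. The next lemma controls the block sizes and the number of shifts.

**Lemma 3.3.** *i) All strangeness-free forms of (2) have the same block sizes at each time.*

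*ii) If, in one of them, the rows of time $n$ contain no $f(k)$ with $k>n+\ell$, then the minimal rows of time $n$ can be chosen with the same property.*

*Proof.* Fix a strangeness-free form. By (F2), a nonzero $w\in W_n$ is a combination, with nonzero coefficients, of some of its rows at times $\ge n$. By (F1), the latest state in these rows cannot cancel. This gives the predictable degree property (cf. [3, 4]):

$$x(k)\preceq\operatorname{top}(w)\quad\text{for every state $x(k)$ occurring in these rows.} \tag{7}$$

i) Let $L_{n,k}$ be the span of all $\operatorname{lc}(w)$ with $w\in W_n$ and $\operatorname{top}(w)=x(k)$. By (7) and (F1), the leading coefficients of the rows with time $\ge n$ and top $x(k)$ are a basis of $L_{n,k}$. Therefore

$$r_{j,n}=\dim L_{n,n+j}-\dim L_{n+1,n+j},\qquad j=0,1,2,$$

and the right side depends only on (2).

ii) Expand a minimal row $\hat e_i$ of time $n$ in the given form, and let $w$ be the sum of the terms of time $n$. The other terms lie in $W_{n+1}\subseteq E_{i+1}$. Hence $w\in e_i+E_{i+1}$, and $w$ contains no $f(k)$ with $k>n+\ell$.

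If $\operatorname{top}(\hat e_i)$ is a state, then (7), applied to $\hat e_i$, gives $\operatorname{top}(w)\preceq\operatorname{top}(\hat e_i)$. So we may replace $\hat e_i$ by $w$. Otherwise (7) shows that $w$ contains no state. Then $\operatorname{top}(\hat e_i)\preceq\operatorname{top}(w)\preceq f(n+\ell)$, and $\hat e_i$ already has the property. ∎

The *strangeness-index* $\mu$ is defined in [6] as the number of times that Step 3 is executed in the following procedure [6, Algorithm 1].

1. Scale the rows at each time by a nonsingular matrix to reach the shape (5), with diagonal blocks $A_{n,1},B_{n,2},C_{n,3}$ of full row rank.
2. Consider the space of row vectors $z$ such that $zA_{n,1}$ is a combination of rows of $B_{n+1,2}$ and $C_{n+2,3}$, and the space of $z$ such that $zB_{n,2}$ is a combination of rows of $C_{n+1,3}$. Let their dimensions be $s_{2,n}$ and $s_{1,n}$. Stop if both are zero for all $n$.
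3. Scale the first two block rows by orthogonal matrices whose last rows are bases of these two spaces. Then carry out (a) and (b), and return to Step 1.
   - (a) For all $n$, remove $x(n+2)$ from the last $s_{2,n}$ rows of the first block, by adding combinations of the second block at time $n+1$ and the third at time $n+2$.
   - (b) For all $n$, remove $x(n+1)$ from the last $s_{1,n}$ rows of the second block, by adding combinations of the third block at time $n+1$.

We need only the following part of the hypothesis of [6, Theorem 3.8].

**Assumption 3.4.** After each execution of Step 1, the block sizes do not depend on $n$.

**Theorem 3.5** (Linh and Ha [6, Theorem 3.8]). *A run of the procedure that satisfies Assumption 3.4 stops. Let $\mu$ be its index and $r_2^\mu,r_1^\mu,r_0^\mu,v^\mu$ its final block sizes. Then (2) has the same solution set as a system (5) that satisfies (6), has these constant block sizes, and involves only $f(n),\dots,f(n+2\mu)$ at time $n$. One may take either suitably chosen minimal rows or the output of the run.*

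*Proof.* For the current system, the nonnegative integer $\operatorname{rank}A_n+\operatorname{rank}[A_n\ \ B_n]$ is independent of $n$ by Assumption 3.4. Step 3 lowers it by at least $s_{2,n}+s_{1,n}$, which is positive for some $n$. So the run stops.

The stopping test and the full row rank of the diagonal blocks give (F1) for the output. Each of (a) and (b) adds only later rows that it leaves unchanged, so it is undone by subtracting them. Thus (a) and (b), like the scalings, preserve (F2). Each execution of Step 3 looks at most two times ahead, so the output involves only $f(n),\dots,f(n+2\mu)$ at time $n$. Lemma 3.3 transfers this bound and the block sizes to the minimal rows of Theorem 3.2. ∎

**Remark 3.6.** The decreasing rank count and the reversibility of the steps are ideas of [6]. Together with the stopping test, they justify the output of the procedure on their own. Treating (a) and (b) one after the other replaces the extended systems of [6, Appendix A]. Theorem 3.2 uses none of this, and it also covers systems such as the first one in Example 2.1, where Assumption 3.4 fails.

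**Remark 3.7.** An element of $W_n$ contains no $f(k)$ with $k>n+\ell$ exactly when it is a combination of the equations at times $n,\dots,n+\ell$. These equations are the difference array of level $\ell$ in [6, Section 5]. Under Assumption 3.4, the minimization can therefore be confined to the finite array of level $2\mu$.

Varying block sizes do not obstruct the solvability analysis.

**Corollary 3.8.** *Let (5) be a strangeness-free form of (2). A solution with prescribed $x(n_0)$ and $x(n_0+1)$ exists if and only if $\hat g_4(n)=0$ for all $n$ and the prescribed values satisfy the rows with top $x(n_0)$ or $x(n_0+1)$. It is then unique if and only if $r_{2,n}+r_{1,n+1}+r_{0,n+2}=d$ for all $n\ge n_0$.*

*Proof.* Every other row has top $x(n+2)$ for some $n\ge n_0$. By (6), the rows with this top can be solved for $x(n+2)$ whatever the earlier states are. They determine it uniquely exactly when there are $d$ of them. ∎

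## 4. Strangeness-free form of second order descriptor systems

For (1), the reduced equations at time $n$ must not contain future inputs. We achieve this by the position of $u$ in the order.

**Theorem 4.1.** *For every descriptor system (1) there is a system*

$$\begin{bmatrix}\hat A_{n,1}&\hat B_{n,1}&\hat C_{n,1}\\0&\hat B_{n,2}&\hat C_{n,2}\\0&0&\hat C_{n,3}\\0&\hat B_{n,4}&\hat C_{n,4}\\0&0&0\end{bmatrix}
\begin{bmatrix}x(n+2)\\x(n+1)\\x(n)\end{bmatrix}
+\begin{bmatrix}\hat D_{n,1}\\0\\0\\\hat D_{n,4}\\0\end{bmatrix}u(n)=\hat f(n),\qquad n\ge n_0, \tag{8}$$

*with the same solution set for all $u$ and $f$, such that (6) holds and every $\hat D_{n,4}$ has full row rank. The $m$ components of $\hat f(n)$ are linear forms in $f(n),f(n+1),\dots$, and the block sizes may depend on $n$.*

*Proof.* In the order (4), insert each $u(k)$ between $x(k+1)$ and $x(k+2)$. Apply Lemma 2.2 to the rows of (1), listed in order of time. A minimal row of time $n$ contains no variable of an earlier time, and its top is at most $x(n+2)$. Apart from $f$, it can therefore contain only

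$$x(n)\prec x(n+1)\prec u(n)\prec x(n+2).$$

Sorting these rows by their tops, in the order $x(n+2)$, $x(n+1)$, $x(n)$, $u(n)$, some $f(k)$, gives (8). Part i) of the lemma gives both rank conditions, and part ii) gives the equality of the solution sets. ∎

**Remark 4.2.** A row compression of $\hat B_{n,4}$ splits the fourth block row into the two block rows displayed in [6, Theorem 4.7].

Under the assumptions of that theorem, the five block sizes in (8) are constant. To see this, let $W_n$ be spanned by the rows of (1) at times $\ge n$, and require (F1) also for the tops $u(k)$. The proof of Lemma 3.3 i) then applies with inputs treated like states. The procedure of [6, Section 4] consists of scalings, Step 3 applied to the first three block rows, and changes of input coordinates that are undone at the end. As in the proof of Theorem 3.5, its output satisfies (F1) and (F2). Its constant block sizes, with the two input blocks merged, are therefore those of (8).

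## 5. Conclusion

One minimal choice of rows produces the strangeness-free forms of both (1) and (2). Constant rank assumptions are not needed for their existence. They serve to make the block sizes constant and the number of shifts bounded. Without such a bound the minimum is taken over an infinite-dimensional set, so the argument proves existence and does not replace the numerical method of [6, Section 5].
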